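# A Short Proof of the Generalization Bound for Propensity-Weighted PU Learning, with the Correct Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity weighting removes selection bias when learning from positive and unlabeled data. Bekker, Robberechts and Davis state a generalization bound for this method that does not depend on the propensity scores. This paper shows that the bound is false as stated, and gives a short, self-contained proof of a corrected bound of the same form, whose constant is optimal for every lower bound on the scores. The proof needs the sign of one first derivative and one application of Markov's inequality. It gives the original bound unchanged when all scores are at least $c_*\approx0.8766$, and no smaller threshold suffices.

## 1 Introduction

In positive and unlabeled (PU) learning, a learner is told the class of only some positive examples, and of no negative ones. The labeled examples are rarely representative. A bug tracker, for instance, mostly records the defects that are easy to trigger.

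Bekker, Robberechts and Davis [1] model this with the *Selected At Random* (SAR) assumption, under which each positive example has its own labeling probability, called its propensity score. They construct an unbiased risk estimator from these scores. Their main guarantee is a generalization bound for the minimizer of that estimator (their Proposition 2), accompanied by a deviation bound for a single hypothesis (their Proposition 1).

Unfortunately, **neither statement can be proved at its stated strength, because both are false**. Their proofs apply Hoeffding's inequality with the range of the unweighted costs. Using the correct range, as Schnabel et al. [2] do for recommender systems, gives a valid but weaker bound. The optimal constant comes from the finer inequality of Kearns and Saul [3], whose published proofs are more delicate than that of Hoeffding's.

The contribution of this paper is a direct proof of the optimal bound that invokes neither inequality. We first give a counterexample with three examples. Then we prove the corrected bound, for all propensity scores. Finally, we determine exactly which lower bounds on the scores make the original statement true. Our proof covers that whole range.

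## 2 Preliminaries

We use the setting of [1]. The classes $y_1,\dots,y_n\in\{0,1\}$ and propensity scores $e_1,\dots,e_n\in(0,1]$ are fixed. The labels $s_i\in\{0,1\}$ are independent, with $\Pr(s_i=1)=y_ie_i$. The hypothesis space $\mathcal H$ is a fixed, finite, nonempty set of prediction vectors $\hat{\mathbf y}\in(0,1)^n$.

Predicting $\hat y$ for an example of class $y$ costs $\delta_y(\hat y)$. Write $d_i=\delta_1(\hat y_i)-\delta_0(\hat y_i)$. The true risk and its propensity-weighted estimator are

$$
R(\hat{\mathbf y})=\frac1n\sum_{i=1}^n\big(\delta_0(\hat y_i)+y_id_i\big),\qquad
\hat R(\hat{\mathbf y})=\frac1n\sum_{i=1}^n\Big(\delta_0(\hat y_i)+\frac{s_i}{e_i}d_i\Big).
$$

Negative examples are never labeled, so the estimation error is

$$
D(\hat{\mathbf y})=R(\hat{\mathbf y})-\hat R(\hat{\mathbf y})=\frac1n\sum_{i:\,y_i=1}d_i\Big(1-\frac{s_i}{e_i}\Big).\tag{1}
$$

Let $\delta_{\max}$ bound the absolute costs, and let $\Delta$ bound $|d_i|$ over all examples and hypotheses. For nonnegative costs, which include all those listed in [1], we can take $\Delta=\delta_{\max}$. For signed costs we can take $\Delta=2\delta_{\max}$.

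Let $\hat{\mathbf y}_{\hat R}$ minimize $\hat R$ over $\mathcal H$, and let $0<\eta<1$. The claims of [1] are that each of the following holds with probability at least $1-\eta$, the first for any fixed $\hat{\mathbf y}$:

$$
|D(\hat{\mathbf y})|\le\sqrt{\frac{\delta_{\max}^2\ln(2/\eta)}{2n}},\tag{B1}
$$

$$
D(\hat{\mathbf y}_{\hat R})\le\sqrt{\frac{\delta_{\max}^2\ln(|\mathcal H|/\eta)}{2n}}.\tag{B2}
$$

## 3 Labeling Mechanisms That Violate the Stated Bounds

By (1), changing the label of a positive example changes its weighted cost by $|d_i|/e_i$. The proofs in [1] bound this change by $\delta_{\max}$. The omission affects the statements as well as the proofs.

**Proposition 1 (Counterexample).** *There is an instance with $n=3$, $|\mathcal H|=2$ and $\eta=0.05$ on which (B1) and (B2) each fail with probability greater than $1/2$.*

The instance uses the mean absolute error and the propensity score $0.2$, which lies in the range used in the experiments of [1]. Proofs of all propositions are in the appendix.

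## 4 Learning Guarantees for SAR Labeling Mechanisms

The bounds must include a quantity that measures how noisy a weighted label is.

**Definition 1 (Propensity Factor).** For $0<p<1$, let

$$
a=\frac12\ln\frac p{1-p},\qquad v(p)=\frac1{p^2}\cdot\frac{\tanh a}{a},
$$

where $\tanh a/a$ is read as $1$ at $a=0$. Set $v(1)=0$. The *propensity factor* of the data is

$$
V=\frac1n\sum_{i=1}^n y_i\,v(e_i).
$$

We treat known scores first and estimated scores second.

### 4.1 Case 1: Known Propensity Scores

The following is our main result.

**Proposition 2 (Corrected Generalization Bound).** *With probability at least $1-\eta$, every $\hat{\mathbf y}\in\mathcal H$, and in particular $\hat{\mathbf y}_{\hat R}$, satisfies*

$$
R(\hat{\mathbf y})\le\hat R(\hat{\mathbf y})+\sqrt{\frac{V\Delta^2\ln(|\mathcal H|/\eta)}{2n}}.
$$

*The same bound holds for $|R(\hat{\mathbf y})-\hat R(\hat{\mathbf y})|$ with $2|\mathcal H|$ in place of $|\mathcal H|$.*

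For nonnegative costs, this is (B2) with an extra factor $V$ under the root. The two-sided version with $|\mathcal H|=1$ corrects (B1) in the same way. Both original claims therefore hold whenever $V\le1$.

The idea is to describe a label by the parameter $a$ instead of its probability $p$. Its exponential moment is then a ratio of two values of $\cosh$. A parabola that touches $\ln\cosh$ at $\pm a$ bounds this ratio with the best possible constant.

### 4.2 Case 2: Estimated Propensity Scores

Suppose that $\hat R_{\hat{\mathbf e}}$ is computed with scores $\hat e_i>0$ in place of $e_i$. We assume they are fixed before the labels are drawn, for example by estimating them on separate data.

**Proposition 3 (Bound with Estimated Scores).** *Let*

$$
b(\hat{\mathbf y})=\frac1n\sum_{i=1}^ny_i\Big(1-\frac{e_i}{\hat e_i}\Big)d_i,\qquad
\hat V=\frac1n\sum_{i=1}^ny_i\Big(\frac{e_i}{\hat e_i}\Big)^2v(e_i).
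$$

*Then $R-\mathbb E\hat R_{\hat{\mathbf e}}=b$, and Proposition 2 holds with $\hat R_{\hat{\mathbf e}}+b$ in place of $\hat R$ and $\hat V$ in place of $V$.*

The bias formula is Proposition 3 of [1], which is correct as stated.

## 5 When the Original Bounds Hold

A correction should give up no more than necessary. The next result shows that the factor in Proposition 2 cannot be reduced.

**Proposition 4 (Optimality and Exact Threshold).** *Fix $0<c<1$ and $w>0$, and replace $\delta_{\max}^2$ by $w\delta_{\max}^2$ in (B1) or in (B2). The resulting claim holds for all $\eta$ and all instances with nonnegative costs and all $e_i\ge c$ if and only if $w\ge v(c)$.*

*In particular, the original claims hold on this class if and only if $c\ge c_*$, where $c_*\approx0.8766$ is the unique solution of $v(c_*)=1$.*

A correct application of Hoeffding's inequality gives $1/p^2$ in place of $v(p)$. That factor is never smaller than $v(p)$, and it exceeds $1$ for every $p<1$.

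| Propensity score $p$ | 0.2 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|
| Factor claimed in [1] | 1 | 1 | 1 | 1 |
| Hoeffding factor $1/p^2$ | 25 | 4 | 1.56 | 1.23 |
| Optimal factor $v(p)$ | 21.64 | 4 | 1.35 | 0.90 |

**Side Note on Small Propensity Scores.** Optimality here concerns bounds of the form (B1) or (B2) that hold for all $n$ and $\eta$. For fixed $\eta$ and large $n$, Bernstein-type bounds, which have a different form, can depend more favorably on small scores [4].

## 6 Related Work

The closest analysis is that of Schnabel et al. [2]. They combine Hoeffding's inequality [5] with a union bound, keep the inverse scores, and also treat inaccurate scores. Propositions 2 and 3 are sharpened PU counterparts of their results. Coudray et al. [6] note that [1] does not discuss how the scores affect the bound. They prove upper and minimax lower bounds for a different quantity, the population excess risk over a VC class, and their bounds do depend on the smallest score.

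Inequality (3) in the appendix is the Kearns–Saul inequality [3], rescaled, and is not new. As noted in [7], its coefficient already appears in tail form in [5, Theorem 1]. What we simplify is its proof. Berend and Kontorovich [8] rescale the exponent and differentiate a two-parameter expression twice in $p$, finding that the result is a perfect square. Schlemm [9] proves unimodality of the normalized log-moment function by locating inflection points of an auxiliary function. Arbel et al. [10] use differential equations. Here, the only calculus is to read off the sign of $x(\kappa-\tanh x/x)$. This also avoids the second-derivative estimate and Taylor expansion in the usual proof of Hoeffding's weaker lemma.

The parabola above $\ln\cosh$ is the variational bound that Jaakkola and Jordan [11] use for logistic regression, and we reprove it. We have not seen it used to derive the Kearns–Saul inequality, although so short an argument may be known. The exponential Markov step and the change of measure in Proposition 4 are the classical techniques of Cramér and Chernoff.

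## 7 Conclusions

The generalization bound for propensity-weighted PU learning cannot be independent of the propensity scores. With one additional factor it holds for every SAR mechanism with positive scores, and it has a short proof from first principles. For each lower bound on the scores the factor is optimal, so the same proof establishes the original statement for exactly those lower bounds under which it is true.

## References

1. J. Bekker, P. Robberechts, J. Davis. Beyond the selected completely at random assumption for learning from positive and unlabeled data. arXiv:1809.03207.
2. T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, T. Joachims. Recommendations as treatments: debiasing learning and evaluation. ICML, 2016.
3. M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 311–319, 1998.
4. P. Bertail, S. Clémençon. Sharp exponential inequalities in survey sampling: conditional Poisson sampling schemes. arXiv:1610.03776.
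5. W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30, 1963.
6. O. Coudray, C. Keribin, P. Massart, P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277.
7. E. M. Khribch, B.-E. Chérief-Abdellatif. Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions. arXiv:2609.02398.
8. D. Berend, A. Kontorovich. On the concentration of the missing mass. Electron. Commun. Probab. 18(3), 1–7, 2013.
9. E. Schlemm. The Kearns–Saul inequality for Bernoulli and Poisson-binomial distributions. arXiv:1405.4496.
10. J. Arbel, O. Marchal, H. D. Nguyen. On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. arXiv:1901.09188.
11. T. Jaakkola, M. Jordan. Bayesian parameter estimation via variational methods. Statistics and Computing 10, 25–37, 2000.

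## Appendix A. Proof of Proposition 1 (Counterexample)

Take three positive examples with $e_i=1/5$, and let $\delta_y(\hat y)=|y-\hat y|$, with $\delta_{\max}=1$. Let $\mathcal H$ consist of the constant predictions $0.1$ and $0.9$.

With probability $(4/5)^3=0.512$, no example is labeled. The two estimated risks are then $0.1$ and $0.9$, so the minimizer is the constant prediction $0.1$. Its true risk is $0.9$, so $D=0.8$. For $\eta=0.05$, the right-hand sides of (B1) and (B2) both equal $\sqrt{(\ln40)/6}<0.79$. ∎

## Appendix B. Proof of Proposition 2 (Corrected Generalization Bound)

**One label.** Let $s$ be Bernoulli with parameter $p\in(0,1)$. Take $a$ as in Definition 1 and put $\kappa=\tanh a/a$. The even function $g(x)=\kappa x^2/2-\ln\cosh x$ satisfies

$$
g'(x)=x\Big(\kappa-\frac{\tanh x}{x}\Big)\qquad(x>0).
$$

The ratio $\tanh x/x$ is the average of the decreasing function $1/\cosh^2$ over $[0,x]$, so it decreases. It equals $\kappa$ at $x=|a|$. Hence $g$ is smallest at $\pm a$. For any real $u$, the inequality $g(a-u)\ge g(a)$ reads

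$$
\exp(u\tanh a)\,\frac{\cosh(a-u)}{\cosh a}\le\exp\Big(\frac{\kappa u^2}2\Big).\tag{2}
$$

The sign $2s-1$ equals $\pm1$ with probability $\exp(\pm a)/(2\cosh a)$, and $\tanh a=2p-1$. The left side of (2) is therefore $\mathbb E\exp\big(2u(p-s)\big)$. Taking $u=t/(2p)$ gives

$$
\mathbb E\exp\Big(t\Big(1-\frac sp\Big)\Big)\le\exp\Big(\frac{v(p)\,t^2}8\Big)\qquad(t\in\mathbb R).\tag{3}
$$

This also holds for $p=1$, where both sides equal $1$.

**All labels and hypotheses.** If $V\Delta^2=0$, then (1) vanishes almost surely and there is nothing to prove. Otherwise, let $\varepsilon$ be the square root in the proposition and set $\lambda=4\varepsilon/(V\Delta^2)$. Apply Markov's inequality, and then (1), independence and (3) with $t=\lambda d_i$:

$$
\begin{aligned}
\Pr\Big(\max_{\hat{\mathbf y}\in\mathcal H}D(\hat{\mathbf y})>\varepsilon\Big)
&\le \exp(-\lambda n\varepsilon)\;\mathbb E\sum_{\hat{\mathbf y}\in\mathcal H}\exp\big(\lambda nD(\hat{\mathbf y})\big)\\
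&\le|\mathcal H|\exp\Big(-\lambda n\varepsilon+\frac{\lambda^2nV\Delta^2}8\Big)\\
&=|\mathcal H|\exp\Big(-\frac{2n\varepsilon^2}{V\Delta^2}\Big)=\eta.
\end{aligned}
$$

Since (3) holds for both signs of $t$, the same calculation applies to the $2|\mathcal H|$ variables $\pm D(\hat{\mathbf y})$. This gives the two-sided bound. ∎

## Appendix C. Proof of Proposition 3 (Bound with Estimated Scores)

Subtracting the definitions gives

$$
R-\hat R_{\hat{\mathbf e}}-b=\frac1n\sum_{i:\,y_i=1}\frac{e_i}{\hat e_i}\,d_i\Big(1-\frac{s_i}{e_i}\Big).
$$

The right side has mean zero, which proves the bias formula. It is also (1) with $d_ie_i/\hat e_i$ in place of $d_i$. The second part of Appendix B therefore applies with $t=\lambda d_ie_i/\hat e_i$ and with $\hat V$ in place of $V$. ∎

## Appendix D. Proof of Proposition 4 (Optimality and Exact Threshold)

Substituting $p=\exp(a)/(2\cosh a)$ into Definition 1 gives

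$$
v(p)=\frac{1-\exp(-4a)}{a}=\int_0^4\exp(-ar)\,dr,
$$

where the integral also covers $a=0$. Thus $v$ is continuous and strictly decreasing on $(0,1)$, with limits $\infty$ and $0$. In particular, $c_*$ exists and is unique. It corresponds to the positive root $a\approx0.98017$ of $a=1-\exp(-4a)$.

**Sufficiency.** If $w\ge v(c)$ and all $e_i\ge c$, then $V\le w$. Apply Proposition 2 with $\Delta=\delta_{\max}$.

**Necessity.** Let $w<v(c)$. By continuity, we can choose $p\in[c,1)$ with $p\ne1/2$, and $\theta\in(0,1)$, such that $w<\theta^2v(p)$. Let $a\neq0$ correspond to $p$.

Take $n$ positive examples with score $p$, and the mean absolute error with $\delta_{\max}=1$. Let $\mathcal H$ contain only the constant prediction $(1-\theta\operatorname{sign}a)/2$. Then every $d_i$ equals $\theta\operatorname{sign}a$. With $K=\sum_is_i$, equation (1) becomes

$$
D=\theta\operatorname{sign}(a)\Big(1-\frac K{np}\Big).
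$$

Let $k_n=\lfloor(n+1)(1-p)\rfloor$. This is a mode of the binomial distribution with parameters $n$ and $1-p$, so it has mass at least $1/(n+1)$ under that distribution. Hence

$$
\Pr(K=k_n)=\binom n{k_n}(1-p)^{k_n}p^{\,n-k_n}\Big(\frac p{1-p}\Big)^{2k_n-n}
\ge\frac{\exp\big(2a(2k_n-n)\big)}{n+1}.
$$

Define $\eta_n$ as half of the last expression, so that $0<\eta_n<\Pr(K=k_n)$. Since $(2k_n-n)/n\to1-2p=-\tanh a$,

$$
\frac{w\ln(2/\eta_n)}{2n}\longrightarrow w\,a\tanh a.
$$

On the event $K=k_n$, the value of $D$ tends to $\theta|\tanh a|/p>0$. The square of this limit is

$$
\theta^2v(p)\,a\tanh a>w\,a\tanh a.
$$

For large $n$, we therefore have $D>\sqrt{w\ln(2/\eta_n)/(2n)}$ with probability greater than $\eta_n$. This contradicts the modified (B1). Since $|\mathcal H|=1$, it also contradicts the modified (B2).

Taking $w=1$ gives the threshold $c_*$. ∎
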